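\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dl}{\underline{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Analyzing Fast Online Algorithms for Linear Programs\\ with a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the guarantees of Gao, Ge, Sun and Ye for solving a linear program (LP) by an online pass over its randomly permuted columns. Their explicit and implicit updates satisfy the same one-step inequality. Evaluating it at zero bounds the constraint violation. Evaluating it at zero or at an optimal solution, according to the size of the dual iterate, bounds the optimality gap. The proof needs no LPs on subsets of the columns and quotes no concentration theorem. It recovers all three of their theorems with the stated constants or better. It also removes their non-degeneracy assumption, the $\log n$ factors, and the restriction on the number of variable duplications.
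\end{abstract}

\section{Introduction}

A large LP can be solved approximately by reading its columns once, in random order. One keeps a vector of dual prices, fixes each variable when its column is read, and adjusts the prices. Gao, Ge, Sun and Ye \cite{GGSY} study two methods of this kind, based on an explicit subgradient step and an implicit proximal step. For $m$ constraints and $n$ variables, their main result is an expected optimality gap of $\Ocal(m\log n+\sqrt n\log n+\sqrt{mn})$ and an expected constraint violation of $\Ocal(m+\sqrt{mn})$, with explicit coefficients of $\sqrt{mn}$. Duplicating the variables $K$ times gains a factor $\sqrt K$.

The analysis is much longer than the algorithms. It treats the two updates separately, and it imports its main probabilistic step from Li, Sun and Ye \cite{LSY}. That step compares the LP with $n$ random LPs on subsets of its columns and assumes non-degenerate data. This raises a question:
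\begin{center}
\textit{Can all the guarantees be read off from one step of the algorithm?}
\end{center}
We show that they can, with the help of one elementary estimate on random orderings.

\paragraph{Simple and Fast Online LP}
The explicit method was analyzed under random permutation in \cite{LSY}. There, non-degeneracy ensures that thresholding at an optimal dual solution changes at most $m$ entries of the primal optimum. Concentration for sampling without replacement then yields a lower bound on the value of each sufficiently large random sub-LP \cite[Proposition 1]{LSY}. The sum of these bounds is Lemma 3 of \cite{GGSY}, on which all their gap estimates rest. The recent semi-infinite extension \cite{ZJ} takes the same route, and we know of no other proof of the theorems of \cite{GGSY}. We replace this route entirely. For the violation we keep the argument of \cite{LSY,GGSY}, but need to run it only once.

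\paragraph{Comparison with a Fixed Optimum}
The closest earlier arguments are those of Gupta and Molinaro \cite{GM} and Agrawal and Devanur \cite{AD}. They compare each online decision with a fixed offline optimum and control the average of the unseen columns by concentration. We borrow this idea. Their algorithms keep the dual vector in a simplex or a ball by design, while the algorithms of \cite{GGSY} do not. The bound on the iterates in \cite{LSY,GGSY} is Euclidean. Inserting it into their argument costs an additional term of order $\sqrt{mn}$, which loses the coefficient stated in \cite{GGSY}. We avoid this loss by switching the comparison point to zero whenever the prices are high.

\paragraph{Contributions}
The proof makes three simplifications.
\begin{itemize}
\item \emph{One analysis covers both updates.} The implicit decision minimizes a convex function on $[0,1]$, and the explicit decision minimizes an affine upper bound of that function. The three-point lemma and the separate error estimates for the implicit update are no longer needed.
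\item \emph{A two-case choice replaces the sub-LPs.} We compare with an optimal solution if $\ip{\bd}{\y^k}\le\bar c$, and with zero otherwise. The gap bound then needs no optimal dual solution, no non-degeneracy and no bound on the iterates.
\item \emph{One fact about permutations suffices.} The conditional mean of the next column is the average of the remaining columns. From this we prove the required sampling estimate in a few lines.
\end{itemize}
The resulting bounds are also somewhat stronger; see \textbf{Table \ref{tab}}.

\begin{table}[h]
\centering\small
\caption{Orders of the bounds under random permutation. Ex: explicit update. Im: implicit update. Dup: either update with $K$ duplications. Our violation bounds hold for every ordering.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Work & Algorithm & Gap & Violation & Extra conditions\\
\midrule
\cite{LSY} & Ex & $m\sqrt n+\sqrt n\log n$ & $m\sqrt n$ & non-degeneracy\\
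\midrule
\cite{GGSY} & Ex, Im & $m\log n+\sqrt n\log n+\sqrt{mn}$ & $m+\sqrt{mn}$ & non-degeneracy\\
 & Dup & $\frac{m\log n}{K}+\sqrt{\frac nK}\log n+\sqrt{\frac{mn}K}$ & $\frac mK+\sqrt{\frac{mn}K}$ & also $K=\Ocal(n)$\\
\midrule
This work & Ex, Im & $\sqrt{mn}$ & $m+\sqrt{mn}$ & none\\
 & Dup & $\sqrt{\frac{mn}K}$ & $\frac mK+\sqrt{\frac{mn}K}$ & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other Related Work}
For the explicit update, our one-step inequality is the drift-plus-penalty inequality of Neely \cite{Neely}. Viewing a simultaneous primal-dual update as a greedy primal step is familiar from Eghbali and Fazel \cite{EF}. The threshold $\ip{\bd}{\y}\le\bar c$ is the one commonly used to bound optimal dual solutions, as in \cite{LSY}. The exponential moment bound inside our sampling estimate is due to Hoeffding \cite{Hoeffding}, and passing from it to an expected maximum is standard \cite{Massart}. We prove what we use of each.

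\paragraph{Outline of the Paper}
\textbf{Section \ref{sec:setup}} defines the algorithms and lists the assumptions. \textbf{Section \ref{sec:theory}} states the results, with the theorems numbered as in \cite{GGSY}. The complete proof is in \textbf{Appendix \ref{app}}.

\section{Problem Setup and Assumptions}\label{sec:setup}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the coordinatewise positive part, and $\mathbb I\{\cdot\}$ for the indicator of an event. Vector inequalities are coordinatewise and logarithms are natural.

\subsection{Linear Programming}
Let $\A\in\mathbb R^{m\times n}$ have columns $\ba_1,\dots,\ba_n$. The problem is
\[
\max_{\x}\ \ip{\bc}{\x}\quad\text{subject to}\quad \A\x\le\bb,\quad \zero\le\x\le\one .
\]
Put $\bd=\bb/n$. We fix an optimal solution $\x^*$ before any random choice is made.

\subsection{Simple and Fast Online Algorithms}
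Permute the columns uniformly at random, and index $\ba_k$, $c_k$ and $x_k^*$ by position in the new order. Fix a stepsize $\gamma>0$ and start from $\y^1=\zero$. For $k=1,\dots,n$, apply the chosen one of the following two updates. The output is $\hat\x=(x^1,\dots,x^n)$.

\paragraph{Explicit update.} Set $x^k=\mathbb I\{c_k>\ip{\ba_k}{\y^k}\}$ and
\begin{equation}\label{eq:update}
\y^{k+1}=[\y^k+\gamma(\ba_kx^k-\bd)]_+ .
\end{equation}

\paragraph{Implicit update.} Let $(\y^{k+1},s)$ be the unique solution of
\begin{equation}\label{eq:qp}
\min_{\y\ge\zero,\ s\ge0}\ \ip{\bd}{\y}+s+\tfrac1{2\gamma}\|\y-\y^k\|^2
\quad\text{subject to}\quad s\ge c_k-\ip{\ba_k}{\y},
\end{equation}
and let $x^k$ be a Lagrange multiplier of the last constraint.

\medskip
Under either update, $\y^k$ is nonnegative and is determined by the first $k-1$ columns.

\subsection{Assumptions}
There are positive constants $\dl,\bar d,\bar a,\bar c$ such that:
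\begin{itemize}
\item[\textbf{A1:}] $\dl\le d_i\le\bar d$ for all $i$.
\item[\textbf{A2:}] $\|\ba_j\|_\infty\le\bar a$ and $|c_j|\le\bar c$ for all $j$.
\end{itemize}
As in \cite{GGSY}, $\Ocal(\cdot)$ hides dependence on these constants. We put
\[
G:=\sqrt m\,(\bar a+\bar d),\qquad\text{so that}\qquad \|\ba_kx-\bd\|\le G\quad\text{for all }x\in[0,1].
\]

\begin{rem}
Assumption A3 of \cite{GGSY} allows at most $m$ equalities $c_j=\ip{\ba_j}{\y}$ at any $\y\ge\zero$. We do not need it.
\end{rem}

\subsection{Performance Measure}
The optimality gap and the constraint violation are
\[
\rho(\hat\x):=\ip{\bc}{\x^*}-\ip{\bc}{\hat\x},\qquad v(\hat\x):=\|[\A\hat\x-\bb]_+\| .
\]
Expectations are over the permutation.

\section{Fast Online Algorithms for Offline LPs}\label{sec:theory}

All three theorems follow from one trade-off, which contains Lemmas 1 and 2 of \cite{GGSY}. Define
\[
\Delta:=\frac{6\bar a\bar c}{\dl}\sqrt{n\log(m+1)} .
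\]

\begin{lem}\label{lem:main}
Under \textbf{A1} and \textbf{A2}, for either update and every $\gamma>0$,
\[
\E[\rho(\hat\x)]\le\Delta+\frac{\gamma G^2n}{2},\qquad
v(\hat\x)\le\frac{G^2}{2\dl}+G+\frac{\bar c}{\gamma\dl}.
\]
The second bound holds for every ordering of the columns.
\end{lem}

\begin{rem}\label{rem:delta}
In \cite{GGSY}, the term $\Ocal(m\log n+\sqrt n\log n)$ stands in place of $\Delta$. Since $\log\frac{m+1}{n}\le\frac{m+1}{n}-1\le\frac mn$, we have $n\log(m+1)\le m+n\log n$. Hence $\Delta=\Ocal(\sqrt m+\sqrt{n\log n})$, which is within their term for all $m\ge1$ and $n\ge2$. Also $\Delta=\Ocal(\sqrt{mn})$, because $\log(m+1)\le m$.
\end{rem}

\begin{rem}
The start $\y^1=\zero$ is that of \cite{LSY}. It is also the case proved in \cite{GGSY}, whose gap estimate drops the term $\|\y^1\|^2$. For any other fixed $\y^1\ge\zero$, our proof adds $\|\y^1\|^2/(2\gamma)$ to the gap bound and replaces the violation bound by its maximum with $\|\y^1\|/\gamma$.
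\end{rem}

\subsection{Online Explicit Update}
Balancing the two terms that involve $\gamma$ gives each of them the value
\[
B:=\Big(\frac{(\bar a+\bar d)^2\bar c}{2\dl}\Big)^{1/2}\sqrt{mn}.
\]

\begin{thm}\label{thm:ex}
Under \textbf{A1} and \textbf{A2}, the explicit update with $\gamma=\sqrt{\frac{2\bar c}{\dl(\bar a+\bar d)^2mn}}$ satisfies
\[
\E[\rho(\hat\x)]\le\Delta+B,\qquad
v(\hat\x)\le\frac{m(\bar a+\bar d)^2}{2\dl}+\sqrt m(\bar a+\bar d)+B .
\]
\end{thm}

\begin{rem}
By Remark \ref{rem:delta}, this implies Theorem 1 of \cite{GGSY}. The stepsize and the coefficient of $\sqrt{mn}$ are the same as theirs.
\end{rem}

\subsection{Online Implicit Update}
The bounds of \textbf{Theorem \ref{thm:ex}} hold for the implicit update as well. At the smaller stepsize used in \cite{GGSY} we get the following.

\begin{thm}\label{thm:im}
Under \textbf{A1} and \textbf{A2}, the implicit update with $\gamma=\sqrt{\frac{2\bar c}{5\dl(\bar a+\bar d)^2mn}}$ satisfies
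\[
\E[\rho(\hat\x)]\le\Delta+\frac{B}{\sqrt5},\qquad
v(\hat\x)\le\frac{m(\bar a+\bar d)^2}{2\dl}+\sqrt m(\bar a+\bar d)+\sqrt5\,B .
\]
\end{thm}

\begin{rem}
This implies Theorem 2 of \cite{GGSY}, which has $\sqrt5B$ in both bounds and a first violation term six times as large.
\end{rem}

\subsection{Improvement by Variable Duplication}
The duplication scheme makes $K$ copies of each column and replaces $\bb$ by $K\bb$. It runs either update on a uniformly random ordering of the $nK$ columns. Each entry of its output $\hat\x$ is the average of the decisions for the $K$ copies.

\begin{thm}\label{thm:dup}
Assume \textbf{A1} and \textbf{A2}. For every integer $K\ge1$ and every $\theta>0$, the duplication scheme with $\gamma=\theta/\sqrt{Kmn}$ satisfies
\[
\E[\rho(\hat\x)]\le\Big(\frac{6\bar a\bar c}{\dl}+\frac{\theta(\bar a+\bar d)^2}{2}\Big)\sqrt{\frac{mn}K},\qquad
v(\hat\x)\le\frac1K\Big(\frac{G^2}{2\dl}+G\Big)+\frac{\bar c}{\theta\dl}\sqrt{\frac{mn}K}.
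\]
\end{thm}

\begin{rem}
Taking $\theta=\Theta(1)$ gives Theorem 3 of \cite{GGSY} without its logarithmic terms. Their condition $\gamma=\Ocal(1/\sqrt{Kmn})$ has to be read in this two-sided sense: as $\gamma\to0$, every column with $c_j>0$ is accepted regardless of the constraints.
\end{rem}

\section{Conclusions}
The guarantees of \cite{GGSY} follow from a one-step inequality and an estimate on random orderings. The update rule enters only through the inequality. Any other rule that satisfies \textbf{Lemma \ref{lem:step}}, and chooses $x^k\in[0,1]$ from the columns read so far, therefore has the same guarantees.

\appendix
\section{Theoretical Analysis of the Online Updates}\label{app}

\paragraph{Structure of the Appendix}
\textbf{Section \ref{app:aux}} states and proves two auxiliary lemmas. \textbf{Section \ref{app:main}} derives the results of \textbf{Section \ref{sec:theory}} from them.

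\subsection{Auxiliary Results}\label{app:aux}

Write $D_k:=\frac1{2\gamma}\big(\|\y^{k+1}\|^2-\|\y^k\|^2\big)$.

\begin{lem}[One-step inequality]\label{lem:step}
Both updates satisfy \eqref{eq:update} with $x^k\in[0,1]$, and
\begin{equation}\label{eq:step}
D_k+c_k(x-x^k)\le\ip{\y^k}{\ba_kx-\bd}+\frac{\gamma G^2}2\qquad\text{for all }x\in[0,1].
\end{equation}
\end{lem}

\begin{lem}[Sampling estimate]\label{lem:sample}
Let $\bu_1,\dots,\bu_n$ be a uniformly random ordering of $n$ fixed vectors in $[-M,M]^m$ with sum $\zero$. Let $\w^k\ge\zero$ be determined by the first $k-1$ entries of the permutation, with $\|\w^k\|_1\le W$. Then
\[
\sum_{k=1}^n\E\ip{\w^k}{\bu_k}\le WM\sqrt{8n\log(m+1)} .
\]
\end{lem}

\paragraph{Plan of proof}
At $x=0$, inequality \eqref{eq:step} shows that a large dual iterate cannot grow, which bounds the violation. The same choice pays for the gap in rounds with high prices. In the other rounds we take $x=x_k^*$. The prices in these rounds are bounded in $\ell_1$, so \textbf{Lemma \ref{lem:sample}} applies.

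\subsubsection{Proof of Lemma \ref{lem:step}}
Let $\y(x):=[\y^k+\gamma(\ba_kx-\bd)]_+$, and define
\[
\varphi(x):=\frac{\|\y(x)\|^2-\|\y^k\|^2}{2\gamma}-c_kx,\qquad
\ell(x):=\ip{\y^k}{\ba_kx-\bd}+\frac{\gamma G^2}2-c_kx .
\]
Dropping the positive part and expanding the square shows that $\varphi\le\ell$ on $[0,1]$. Given $\y^{k+1}=\y(x^k)$, inequality \eqref{eq:step} says that $\varphi(x^k)\le\ell(x)$.

\emph{The explicit decision minimizes $\ell$ on $[0,1]$}, since $\ell$ has slope $\ip{\ba_k}{\y^k}-c_k$. Hence $\varphi(x^k)\le\ell(x^k)\le\ell(x)$.

\emph{The implicit decision minimizes $\varphi$ on $[0,1]$.} Indeed, stationarity of \eqref{eq:qp} in $s$ shows that the multiplier of $s\ge0$ is $1-x^k$, so $x^k\in[0,1]$. Minimizing the Lagrangian over $\y\ge\zero$ gives $\y^{k+1}=\y(x^k)$. The function $\varphi$ is convex and differentiable, with
\[
\varphi'(x^k)=\ip{\ba_k}{\y^{k+1}}-c_k .
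\]
If this number is positive, the last constraint of \eqref{eq:qp} is slack, so $x^k=0$. If it is negative, then $s>0$, so $x^k=1$. In these cases, and also when it is zero, $x^k$ is a minimizer. Hence $\varphi(x^k)\le\varphi(x)\le\ell(x)$. \qed

\subsubsection{Proof of Lemma \ref{lem:sample}}
Fix $\lambda>0$ and a coordinate, and let $S_t$ be that coordinate of $\bu_1+\dots+\bu_t$. For $t<n$, the increment $\xi=S_{t+1}-S_t$ has conditional mean $-S_t/(n-t)$ given the first $t$ draws. Since $ze^{\lambda z}\ge z$ for every real $z$, and $\E S_t=0$,
\[
\E[e^{\lambda S_t}\xi]=-\frac{\E[S_te^{\lambda S_t}]}{n-t}\le0 .
\]
By convexity, $e^{\lambda\xi}\le\cosh(\lambda M)+\frac{\xi}{M}\sinh(\lambda M)$. Therefore $\E e^{\lambda S_{t+1}}\le\cosh(\lambda M)\,\E e^{\lambda S_t}$. Using $\cosh z\le e^{z^2/2}$, we get $\E e^{\lambda S_t}\le e^{t\lambda^2M^2/2}$ for all $t\le n$.

For $1\le t\le n$, let $Z_t:=\|[\bu_1+\dots+\bu_t]_+\|_\infty$, the largest of $0$ and the $m$ coordinates. By Jensen's inequality,
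\[
e^{\lambda\E Z_t}\le\E e^{\lambda Z_t}\le(m+1)\,e^{t\lambda^2M^2/2}.
\]
The choice $\lambda=\sqrt{2\log(m+1)/(tM^2)}$ gives $\E Z_t\le M\sqrt{2t\log(m+1)}$.

Now put $t=n-k+1$. Given the first $k-1$ draws, $\w^k$ is fixed and $\bu_k$ has mean $(\bu_k+\dots+\bu_n)/t$. The sum of the last $t$ vectors has the same law as the sum of the first $t$, so
\[
\E\ip{\w^k}{\bu_k}=\frac1t\,\E\ip{\w^k}{\bu_k+\dots+\bu_n}\le\frac Wt\,\E Z_t\le WM\sqrt{\frac{2\log(m+1)}t}.
\]
Sum over $k$ and use $\sum_{t=1}^nt^{-1/2}\le2\sqrt n$. \qed

\subsection{Proof of Results in Section \ref{sec:theory}}\label{app:main}

\subsubsection{Proof of Lemma \ref{lem:main}}

\emph{Constraint violation.} Take $x=0$ in \eqref{eq:step}. Since $c_kx^k\le\bar c$ and $\ip{\bd}{\y^k}\ge\dl\|\y^k\|$,
\[
D_k\le\dl\,(r-\|\y^k\|),\qquad\text{where}\quad r:=\frac{\bar c+\gamma G^2/2}{\dl}.
\]
If $\|\y^k\|\ge r$, the norm therefore does not increase. Otherwise $\|\y^{k+1}\|\le r+\gamma G$ by \eqref{eq:update}. By induction, $\|\y^{n+1}\|\le r+\gamma G$. Also, \eqref{eq:update} gives $\gamma(\ba_kx^k-\bd)\le\y^{k+1}-\y^k$, which sums to $\gamma(\A\hat\x-\bb)\le\y^{n+1}$. Thus $v(\hat\x)\le r/\gamma+G$, as claimed.

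\medskip\noindent
\emph{Optimality gap.} Define
\[
\bu_k:=\ba_kx_k^*-\frac{\A\x^*}n,\qquad \w^k:=\y^k\,\mathbb I\{\ip{\bd}{\y^k}\le\bar c\}.
\]
In every round,
\begin{equation}\label{eq:switch}
D_k+c_k(x_k^*-x^k)\le\ip{\w^k}{\bu_k}+\frac{\gamma G^2}2 .
\end{equation}
If $\ip{\bd}{\y^k}\le\bar c$, this follows from \eqref{eq:step} at $x=x_k^*$, because $\A\x^*/n\le\bd$ and $\y^k\ge\zero$. Otherwise it is the sum of \eqref{eq:step} at $x=0$ and the inequality $c_kx_k^*\le\ip{\bd}{\y^k}$.

Since $\sum_kD_k=\|\y^{n+1}\|^2/(2\gamma)\ge0$, summing \eqref{eq:switch} gives
\[
\rho(\hat\x)\le\sum_{k=1}^n\ip{\w^k}{\bu_k}+\frac{\gamma G^2n}2 .
\]
The $\bu_k$ are a random ordering of fixed vectors with sum $\zero$, and $\w^k$ is determined by the first $k-1$ columns. So \textbf{Lemma \ref{lem:sample}} applies with $M=2\bar a$ and $W=\bar c/\dl$. As $2\sqrt8<6$, the sum has expectation at most $\Delta$. \qed

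\subsubsection{Proof of Theorems \ref{thm:ex} and \ref{thm:im}}
Apply \textbf{Lemma \ref{lem:main}}. At the stepsize of \textbf{Theorem \ref{thm:ex}}, both $\gamma G^2n/2$ and $\bar c/(\gamma\dl)$ equal $B$. Dividing this stepsize by $\sqrt5$ changes them to $B/\sqrt5$ and $\sqrt5B$. \qed

\subsubsection{Proof of Theorem \ref{thm:dup}}
The duplicated LP has $nK$ columns and the same $\bd$, $\bar a$ and $\bar c$. Copying a solution $K$ times, and conversely averaging the copies, shows that its optimal value is $K\ip{\bc}{\x^*}$. Hence $\rho(\hat\x)$ and $v(\hat\x)$ are the gap and violation of the duplicated run, divided by $K$. Apply \textbf{Lemma \ref{lem:main}} with $nK$ in place of $n$, divide by $K$, and use $\log(m+1)\le m$. \qed

\end{document}
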